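# Minimax transfer learning from the ranks of source coefficients for high-dimensional survival data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source cohort may order the risk factors as the target cohort does while disagreeing about the sizes of their effects. We determine what such a source is worth in the right-censored transformation model with unknown transformation and error distribution. Suppose that the target has $n$ subjects and at most $s\ge2$ nonzero coefficients out of $p$, and that one of $K$ given source vectors misorders at most $D\le sp$ pairs of target coefficients. For continuous sub-Gaussian covariates, under density and follow-up conditions, the minimax squared error has order $\min\{1,\ s\log(ep/s)/n,\ \psi+(\log K)/n\}$, where

$$\psi=\min\Big\{1,\ \frac{s\log(e+D/s^2)}{n},\ \Big(\frac{\log(e+s^3/n)}{n}\Big)^{2/3}+\Big(\frac{D}{n^2}\Big)^{2/5}\Big\}.$$

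Thus $n\gg\log p+\sqrt D+\log K$ subjects suffice even when the target is dense and far from every source. One polynomial-time rank-based estimator attains this rate. It needs a bound on the regularity constants, but no knowledge of $s$, $D$ or the useful source. It rests on a general reduction: any least squares model selection rule for denoising a vector yields an estimator for the survival model with an oracle inequality of the same form, using $O(\log n)$ calls to the rule. We also find the minimax rate with one finite source sample, at least as large as the target sample, when the target coefficients are a monotone Lipschitz function of the source coefficients apart from some exceptions.

**Keywords:** Discordant pairs; Minimax rate; Negative transfer; Partial rank estimation; Transformation model.

## 1 Introduction

Survival studies of a disease subtype often have few patients and many covariates, while cohorts with related subtypes are at hand. Qiao, Jiang and Lin (2025), for instance, study 229 patients with one form of sepsis, described by 102 covariates, alongside nine cohorts infected by other organisms. They fit a nonparametric transformation model by smoothed partial rank estimation, pool the sources that raise a cross-validated C-index, and discard the others. They close by asking whether non-informative sources could be used adaptively without negative transfer.

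Their paper contains two notions of a helpful source. In the theory, the source coefficients are close to the target coefficients in Euclidean distance. In the simulations, helpfulness is measured by the estimated rank correlation (ERC), the fraction of strictly ordered pairs of target coefficients that the source orders in the same way. No theory is given for the second notion, and it differs sharply from the first: two unit vectors with ERC equal to one can be almost orthogonal. This raises the question of how much a source can contribute through its ordering alone.

Most theory for high-dimensional transfer learning assumes a small or sparse contrast between coefficient vectors. Examples cover linear models (Li, Cai and Li, 2022), generalized linear models (Tian and Feng, 2023), single-index models (Tian, 2026) and ordinal responses (Fu and Yang, 2026). Chakraborty and Maity (2026) study the cost of adapting to unknown Euclidean contrasts. Henderson (2026) borrows an external ranking of subjects, rather than of coefficients. An exactly known ordering of coefficients is used by the ordered lasso (Tibshirani and Suo, 2016) and connects the problem to isotonic regression (Zhang, 2002). We know of no minimax theory for regression with an ordering that is only approximately correct.

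Computation is a separate obstacle. The rank criteria of Han (1987) and Khan and Tamer (2007) are discontinuous, and the smoothed version of Song et al. (2007) is not concave. Fan et al. (2020) analyse global maximizers when $p/n\to0$. Projection and iterative denoising methods accommodate general structure in the coefficients, but their guarantees typically use Gaussian or nearly isometric designs (Baraniuk et al., 2010; Plan, Vershynin and Yudovina, 2017; Xu and Fan, 2019). Jain, Tewari and Kar (2014) remove near isometry for sparse and low-rank models with well-behaved loss functions.

This study has three results, all under Conditions (C1)–(C3) below.

First, we reduce estimation in the censored transformation model to denoising a single vector. The reduction holds for an arbitrary finite collection of linear models. It allows correlated, non-elliptical covariates and covariate-dependent censoring, and it needs no initial estimator.

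Second, we find the minimax rate as a function of the number of discordant pairs, with no logarithmic gap, and attain it adaptively in polynomial time. The estimator can exploit sources that are far from the target, and its rate is never worse than the target-only minimax rate. At the level of rates, this answers the question of Qiao et al. for sources whose information lies in their ordering.

Third, we account for sampling error in the source under an unknown monotone Lipschitz relation, with a matching lower bound for one source.

Section 2 gives the model, the method and the theorems. Section 3 works out examples, and Section 4 discusses limitations. The proofs follow in the Supplementary Materials.

## 2 Methodology

### 2.1 Transformation Model

The target data are $n$ independent copies of $(Y,\Delta,X)$, where $Y=\min(T,C)$, $\Delta=I(T\le C)$, $X\in\mathbb R^p$ with $p\ge2$, and

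$$g(T)=\beta^\top X+\varepsilon,\qquad \|\beta\|=1. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm and $g$ is strictly increasing. The function $g$ and all distributions are unknown. Fix $M\ge7$ and put $r_0=1/M$.

**(C1)** $E\exp(v^\top X)\le\exp(M\|v\|^2)$ for all $v$. For all orthonormal $u,v$, the pair $(u^\top X,v^\top X)$ has a density $f$ with $f(x,y)\le Me^{-|y|/M}$ everywhere and $f\ge1/M$ on $[-r_0,r_0]^2$.

**(C2)** The error $\varepsilon$ is independent of $(X,C)$. Its density is at most $M$ everywhere and at least $1/M$ on $[-r_0,r_0]$.

**(C3)** $P\{g(C)\ge3r_0\mid X\}\ge1/M$ almost surely, where $g(\infty)=\infty$.

Condition (C1) holds, with $M$ independent of $p$, for centred Gaussian covariates whose covariance eigenvalues are bounded away from zero and infinity. It also holds for centred mixtures of such laws shifted by vectors of bounded norm. It excludes discrete covariates. Subject to (C3), censoring may depend on $X$ in any way. We write $\lesssim$ and $O(\cdot)$ for bounds whose constants depend only on $M$.

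Source $k$ supplies a vector $a^{(k)}\in\mathbb R^p$, independent of the target data, for $k=1,\dots,K$. Typically it is an estimate of the source coefficients. Until Theorem 3 we treat these vectors as fixed. The number of discordant pairs is

$$D(\beta,a)=\#\{(i,j):\beta_i>\beta_j,\ a_i\le a_j\}=\{1-\mathrm{ERC}(\beta,a)\}\cdot\#\{(i,j):\beta_i>\beta_j\}.$$

If $\|\beta\|_0\le s$, then $D(\beta,a)\le sp$ for every $a$.

### 2.2 Transfer Learning Method

A *dictionary* is a finite list $\mathcal V$ of linear subspaces of $\mathbb R^p$, with penalties satisfying

$$\sum_{V\in\mathcal V}\exp\{\dim V-\mathrm{pen}(V)\}\le1. \tag{2}$$

Its *denoiser* $\mathrm{Den}_\lambda(y)$ is the projection of $y$ on a subspace minimizing $\mathrm{dist}^2(y,V)+\lambda\,\mathrm{pen}(V)$, with ties broken by a fixed rule. This is penalized model selection in the sense of Birgé and Massart (2001). We first turn any denoiser into a survival estimator, and then build a dictionary from the sources.

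**From a denoiser to an estimator.** The partial rank comparison of subjects $i$ and $j$ is

$$\xi_{ij}=\Delta_jI(Y_i>Y_j)-\Delta_iI(Y_j>Y_i).$$

The *score* of a set of disjoint pairs from a group of $m$ subjects is $m^{-1}\sum_{(i,j)}\xi_{ij}(X_i-X_j)$.

The procedure uses positive constants $c_0,\gamma,\eta,\alpha$ and an integer $N$. They depend only on $M$ and are specified in the proofs. One round updates a vector $w$ in the unit ball, using two fresh groups of $m\ge2$ subjects each.

*Step 1. Check the current fit.* Pair the first group in its recorded order, and call the score $G_0$.

*Step 2. Find a direction.* If $w^\top G_0<c_0/2$, pair the second group in its recorded order and let $H$ be the score. Otherwise put $u=w/\|w\|$ and keep the subjects of the second group with $|u^\top X_i|\le r_0$. Sort them by $u^\top X_i$ and pair the first with the second, the third with the fourth, and so on. With $G$ the resulting score, put $H=G+\gamma(u-w)$.

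*Step 3. Denoise repeatedly.* Put $x_0=0$ and $\lambda=8M\eta^2N^2/m$. For $l=1,\dots,N$, compute

$$b_l=\mathrm{Den}_\lambda\{w+N(\eta H-x_{l-1})/8\},\qquad x_l=x_{l-1}+(b_l-w-x_{l-1})/N.$$

*Step 4. Average.* Replace $w$ by the projection of $w+N^{-1}\sum_{l=1}^Nx_{l-1}$ on the unit ball.

> **Algorithm 1.** Let $R$ be the largest positive integer with $\alpha n(1-\alpha)^{R-1}\ge4$, or $R=0$ if there is none. Start from $w=0$. For $t=1,\dots,R$, perform Steps 1–4 with $m=m_t=\lfloor\alpha n(1-\alpha)^{R-t}/2\rfloor$. Return $\widehat\beta=w/\|w\|$, or a fixed unit vector if $w=0$.

At most $n$ subjects are used. Pairing neighbours removes the need for a smoothing bandwidth, as in the differencing method of Yatchew (1997). The fact that observations near a wrong decision boundary point towards the true direction also underlies Diakonikolas et al. (2020). Step 3 is a conditional gradient iteration (Frank and Wolfe, 1956). A single nonconvex projection can double the error, which is why projection methods usually need a nearly isometric design. Averaging several denoised vectors avoids that loss.

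**The ordinal dictionary.** Order $k$ lists the coordinates by decreasing $a^{(k)}_j$, with ties broken by index. Order $0$ is the original order. Fix one of these orders and number the positions $1,\dots,p$.

To *halve* an interval of $q\ge2$ positions is to split it into its first $\lceil q/2\rceil$ and last $\lfloor q/2\rfloor$ positions. Start from $\{1,\dots,p\}$ and keep halving any interval that contains $1$ or $p$ until both are singletons. Call the resulting intervals *blocks*. Their lengths grow geometrically from both ends.

A model is specified by three choices:

1. an integer $0\le h\le\lceil\log_2p\rceil$, which makes the blocks of length at most $2^h$ *active*;
2. a partition of each active block into *cells* by repeated halving;
3. a set $S_I$ of *free* positions in each cell $I$.

The subspace $V$ consists of the vectors that vanish on the inactive blocks and are constant on each $I\setminus S_I$. With $\pi_0=\log2$ and $\pi_k=\log(2K)$ for $k\ge1$, its penalty is

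$$\mathrm{pen}(V)=\pi_k+h+1+\sum_I\Big\{3+2|S_I|+\log\binom{|I|}{|S_I|}\Big\}. \tag{3}$$

The ordinal dictionary lists these models for all $K+1$ orders. Lemma 4 shows that it satisfies (2) and has an exact denoiser costing $O(Kp^2)$ operations. We call Algorithm 1 with this dictionary *Ordinal-Trans*.

### 2.3 Theoretical Properties

#### 2.3.1 Estimation error bound and minimax optimality

**Theorem 1 (Oracle inequality).** *Under (C1)–(C3), for every fixed dictionary, Algorithm 1 satisfies*

$$E\|\widehat\beta-\beta\|^2\lesssim\min_{V\in\mathcal V}\Big\{\mathrm{dist}^2(\beta,V)+\frac{\mathrm{pen}(V)+1}{n}\Big\}.$$

*It uses $O(\log n)$ calls to the denoiser and $O(np+n\log n)$ further arithmetic operations.*

The right side is the usual model selection bound for observing $\beta$ directly in Gaussian noise of variance $1/n$. The unknown transformation, the unknown design and the censoring together cost only a constant factor. Any other structure with a tractable denoiser can be merged with the ordinal dictionary by adding $\log2$ to all penalties.

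For the main result, define

$$\psi(n,s,D)=\min\Big\{1,\ \frac{s\log(e+D/s^2)}{n},\ \Big(\frac{\log(e+s^3/n)}{n}\Big)^{2/3}+\Big(\frac D{n^2}\Big)^{2/5}\Big\},$$

$$\Psi=\min\Big\{1,\ \frac{s\log(ep/s)}n,\ \psi(n,s,D)+\frac{\log K}n\Big\}.$$

Let $\Theta$ be the set of tuples $(\beta,a^{(1)},\dots,a^{(K)})$ with $\|\beta\|=1$, $\|\beta\|_0\le s$ and $\min_kD(\beta,a^{(k)})\le D$.

**Theorem 2 (Minimax rate of ordinal transfer).** *Let $n,K\ge1$, $2\le s\le p$ and $0\le D\le sp$.*

*(a) Under (C1)–(C3), Ordinal-Trans satisfies $\sup_\Theta E\|\widehat\beta-\beta\|^2\lesssim\Psi$. It does not use $s$ or $D$, and it takes $O\{np+(n+Kp^2)\log(en)\}$ arithmetic operations. The bound also holds if $D(\beta,-a^{(k)})\le D$ for some $k$.*

*(b) There is an absolute constant $c>0$ such that every estimator $\widetilde\beta$ based on the target data and the source vectors satisfies $\sup_\Theta E\|\widetilde\beta-\beta\|^2\ge c\Psi$. This holds already for $X\sim N(0,I_p)$, $\varepsilon\sim N(0,1)$, $g=\log$ and no censoring, a model satisfying (C1)–(C3). For $K=1$, it holds with the source fixed at any vector with distinct entries.*

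The second entry of $\Psi$ is the target-only rate, so no collection of sources can worsen that rate. The dimension $p$ does not appear in $\psi$. The exponent $2/3$ is familiar from isotonic regression.

The exponent $2/5$ comes from discordance. Consider a staircase with $m$ steps, each of length $q$ and height of order $n^{-1/2}$. Every coefficient can be raised by one step without disturbing the order between steps. The norm constraint allows $m^3q\asymp n$, and the discordance constraint allows $mq^2\asymp D$. This leaves $mq\asymp n^{1/5}D^{2/5}$ undetermined coefficients. The upper bound shows that no other use of $D$ discordant pairs is more harmful.

The upper bounds also apply to prediction. Section S1 shows that the loss in population C-index from using a unit vector $w$ in place of $\beta$ is $O(\|w-\beta\|^2)$.

#### 2.3.2 Sources of finite size

Theorem 2 measures discordance against the vectors actually supplied. A finite source sample cannot order nearly tied coefficients, so a statement about the true source coefficients needs a quantitative condition. We use Lipschitz continuity.

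Let source $k$ have $n_k$ subjects, independent of the target data. Let $a^{(k)}$ be the output of Algorithm 1 on that source alone, using the models of order $0$. We interpret $r\log(ep/r)$ as zero when $r=0$.

**Theorem 3 (Unknown monotone relation).** *Let $2\le s\le p$, $0\le r\le p$ and $\Lambda\ge1$. Suppose that the target and some source $k$ each satisfy (1) and (C1)–(C3), with their own transformations and distributions, and that the source coefficient vector satisfies $\|\beta^{(k)}\|_0\le s$. Suppose also that $\beta_j=\phi(\beta_j^{(k)})$ for all but at most $r$ indices, where $\phi$ is monotone and $\Lambda$-Lipschitz with $\phi(0)=0$. Whatever the other sources are, Ordinal-Trans satisfies*

$$E\|\widehat\beta-\beta\|^2\lesssim\Lambda^2\Big\{\frac{s\log(ep/s)}{n_k}+\psi(n,s,0)\Big\}+\frac{r\log(ep/r)+\log K}{n}. \tag{4}$$

*If $K=1$, $n_1\ge n$ and $\Lambda\ge2$, then the minimum of $1$ and the right side of (4) is the minimax rate over this class, up to constants depending on $M$ and $\Lambda$. The lower bound covers estimators with access to all the source data.*

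## 3 Examples

**Dense targets.** When $s=p\ge n$, the target data alone permit no uniformly consistent estimator. With sources,

$$\Psi\asymp\min\Big\{1,\ \Big(\frac{\log p}n\Big)^{2/3}+\Big(\frac D{n^2}\Big)^{2/5}+\frac{\log K}n\Big\}.$$

Uniform consistency is therefore possible if and only if $n\gg\log p+\sqrt D+\log K$. For a target with distinct coefficients, $\sqrt D\asymp p\sqrt{1-\mathrm{ERC}}$.

**Sparse targets.** Let $K=1$ and $s\le n$. If $D\lesssim s^2$, the rate is $O(s/n)$, as if the support were known. It is $o(s/n)$ exactly when $s^3/n\to\infty$ and $D=o(s^{5/2}n^{-1/2})$.

On the other hand, an ERC fixed below one corresponds to $D\asymp sp$ when the target has $s\le p/2$ nonzero coefficients. For this budget the minimax rate is the target-only rate. A fixed cutoff such as $\mathrm{ERC}>0.8$ therefore does not by itself guarantee a faster rate.

**Distant sources.** If $\beta_j\propto p-j$ and $a_j\propto2^{-j}$ are unit vectors, then $\beta^\top a=O(p^{-1/2})$ but $D(\beta,a)=0$.

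For an example with a finite source sample, let half of the squared norm of $\beta^{(1)}$ lie on negative coefficients, and let $\beta$ be its normalized positive part. Then $\|\beta-\beta^{(1)}\|^2=2-\sqrt2$, and the contrast may be dense. Theorem 3 still gives risk $O\{p/n_1+(\log p/n)^{2/3}\}$.

## 4 Conclusion

The rank correlation between coefficient vectors supports a complete minimax theory of transfer. A source can reduce the required target sample size from order $p$ to order $\log p$ without being close to the target. The gain is available in polynomial time and without prior knowledge of which source provides it.

The results concern rates. We have not optimized the constants or evaluated the method numerically, and the tuning depends on $M$. Discrete covariates and confidence intervals are not covered. The method competes with the best single source vector, which is optimal when only one source is assumed to be concordant. What can be gained by combining many independently perturbed orderings remains open.

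## Supplementary Materials

### S1 The paired score

Let $\mu(x,x')=E(\xi_{12}\mid X_1=x,X_2=x')$. The first lemma quantifies the monotonicity property of Khan and Tamer (2007).

**Lemma 1.** *With $t=\beta^\top(x-x')$,*

$$|\mu(x,x')|\le3M|t|,\qquad t\,\mu(x,x')\ge M^{-5}t^2\,I(|\beta^\top x|\le2r_0,\ |\beta^\top x'|\le2r_0).$$

*Proof.* By antisymmetry assume $t\ge0$. Put $y=\beta^\top x$, $y'=\beta^\top x'$ and $U=g(\min(C_1,C_2))$. Condition on the covariates, and exchange the two errors in the second term of $\xi_{12}$. Ties involving a failure time have probability zero, so

$$\begin{aligned}\mu(x,x')&=P(\varepsilon_2-\varepsilon_1<t,\ \varepsilon_2\le U-y')-P(\varepsilon_2-\varepsilon_1<-t,\ \varepsilon_2\le U-y)\\&=P(|\varepsilon_2-\varepsilon_1|<t,\ \varepsilon_2\le U-y')+P(\varepsilon_2-\varepsilon_1<-t,\ U-y<\varepsilon_2\le U-y').\end{aligned}$$

The last two terms are nonnegative and are at most $2Mt$ and $Mt$, respectively.

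If $|y|,|y'|\le2r_0$, then $U-y'\ge r_0$ with probability at least $M^{-2}$. Since $t\le4r_0$, the part of $[-r_0,r_0]^2$ where the two coordinates differ by less than $t$ has area at least $r_0t$. The first term is thus at least $M^{-4}r_0t$. ∎

Fix $w$ in the unit ball and consider one round. Let $\mathcal G$ be generated by the first group and, when sorting is used, by the values $u^\top X_i$ in the second group. Put $\bar H=E(H\mid\mathcal G)$ and $\delta=\|w-\beta\|$.

**Lemma 2.** *There are $c_0,\gamma>0$ and $0<\kappa\le1\le c_*$, depending only on $M$, such that*

$$E\exp\{v^\top(H-\bar H)\}\le\exp(16M\|v\|^2/m)\quad\text{for all }v, \tag{5}$$

$$E\,\bar H^\top(\beta-w)\ge\kappa\delta^2-c_*/m,\qquad E\|\bar H\|^2\le c_*(\delta^2+1/m). \tag{6}$$

*Proof.* **Noise.** Given $\mathcal G$, the pairing is fixed and the subjects of the second group are independent. For a pair $(i,j)$, put $U=\xi_{ij}v^\top(X_i-X_j)/m$. Symmetrization and convexity of $\log\cosh$ give

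$$E\{e^{U-E(U\mid\mathcal G)}\mid\mathcal G\}\le E\{\cosh(2U)\mid\mathcal G\}\le E\{\cosh(4v^\top X_i/m)\cosh(4v^\top X_j/m)\mid\mathcal G\}.$$

Multiply over pairs, and include the corresponding factors for unpaired subjects, which are at least one. The resulting product does not depend on the pairing. Its expectation is $\{E\cosh(4v^\top X/m)\}^m$, and (C1) gives (5).

**Unsorted pairs.** Their score has mean $\nu=m^{-1}\lfloor m/2\rfloor E\{\xi_{12}(X_1-X_2)\}$. By Lemma 1 and (C1), there are constants $c_0,c_1>0$ with $\nu^\top\beta\ge c_0$ and $\|\nu\|\le c_1$ for all $m\ge2$. This defines $c_0$.

**Sorted pairs.** Write $\beta=u\cos\theta+u'\sin\theta$, where $u'$ is a unit vector orthogonal to $u$ and $\theta\in[0,\pi]$. Put $\bar G=E(G\mid\mathcal G)$. The gaps $d_{ij}=u^\top(X_i-X_j)$ satisfy $\sum|d_{ij}|\le2r_0$, so

$$|w^\top\bar G|\le2r_0/m. \tag{7}$$

On $[-r_0,r_0]$, the density of $u^\top X$ lies between $2r_0/M$ and $2M^2$. By (C1), a retained subject therefore has a conditional second moment matrix of operator norm $O(1)$. Moreover, the conditional density of $u'^\top X_i$ is bounded below on $[-r_0,r_0]$.

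For each unit vector $v$, the upper bound in Lemma 1 and the Cauchy–Schwarz inequality give

$$|E\{\xi_{ij}v^\top(X_i-X_j)\mid\mathcal G\}|\lesssim|d_{ij}|+\sin\theta.$$

The lower bound in Lemma 1 gives

$$E\{\xi_{ij}\beta^\top(X_i-X_j)\mid\mathcal G\}\gtrsim\iint_{[-r_0,r_0]^2}\{d_{ij}\cos\theta+(y-y')\sin\theta\}^2\,dy\,dy'\gtrsim\sin^2\theta,$$

because the cross term integrates to zero. Each subject is retained with probability at least $4r_0^2/M$, and at most one retained subject is unpaired. Hence, for a constant $c_2>0$,

$$\|\bar G\|\lesssim\sin\theta+1/m,\qquad E\,\beta^\top\bar G\ge c_2\sin^2\theta-O(1/m), \tag{8}$$

where the expectation is over the second group.

**Combining the cases.** By Chebyshev's inequality, the event $|w^\top(G_0-\nu)|\le c_0/4$ fails with probability $O(1/m)$. Since $\|\bar H\|=O(1)$ and $\delta\le2$, it suffices to prove (6) conditionally on a first group in this event.

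If sorting is not used, then $\bar H=\nu$ and $\nu^\top(\beta-w)\ge c_0/4\ge c_0\delta^2/16$. This also gives $\delta\ge c_0/(4c_1)$, so $\|\nu\|\lesssim\delta$. Thus (6) holds.

If sorting is used, then $\nu^\top u>0$, so $\|u+\beta\|\ge c_0/c_1$. Consequently $1+\cos\theta\ge c_3:=c_0^2/(2c_1^2)$ and $\sin^2\theta\ge c_3(1-\cos\theta)$. With $\varrho=\|w\|$,

$$\delta^2=(1-\varrho)^2+2\varrho(1-\cos\theta),\qquad(u-w)^\top(\beta-w)\ge(1-\varrho)^2-(1-\cos\theta).$$

Take $\gamma=c_2c_3/3$. By (7) and (8),

$$E\,\bar H^\top(\beta-w)\ge\gamma\{(1-\varrho)^2+2(1-\cos\theta)\}-O(1/m)\ge\gamma\delta^2-O(1/m).$$

The second inequality in (6) follows from $\sin\theta\le\delta$ and $\|u-w\|\le\delta$. ∎

**The C-index.** Let $w=\beta\cos\theta+v\sin\theta$, with $v$ a unit vector orthogonal to $\beta$ and $0\le\theta\le\pi/4$. Put $Z=X_1-X_2$. The population C-index is the probability that a pair is comparable and concordant, divided by $P(\Delta_2=1,Y_1>Y_2)$. The denominator is bounded below by (C1)–(C3). Replacing $\beta$ by $w$ lowers the numerator by

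$$E\{\mu(X_1,X_2)I(\beta^\top Z>0>w^\top Z)\}\le3M\,E\{|\beta^\top Z|\,I(|\beta^\top Z|\le|v^\top Z|\tan\theta)\}\lesssim\tan^2\theta.$$

The last step conditions on $X_2$ and integrates the density bound in (C1). The loss is therefore $O(\|w-\beta\|^2)$. For $\theta>\pi/4$ this bound is trivial.

### S2 Proof of Theorem 1

Let $w^+$ be the output of the round, and put $\tau=32M\eta^2/m$.

**Lemma 3.** *For every $V^*\in\mathcal V$ and every $b^*\in V^*$ with $\|b^*\|\le1$,*

$$E\|w^+-b^*\|^2\le(1+8/N)\|w-b^*\|^2-2\eta E\,\bar H^\top(b^*-w)+2\eta^2E\|\bar H\|^2+2N\tau\,\mathrm{pen}(V^*).$$

*Proof.* Put $A=2/N$ and $\zeta=\eta(H-\bar H)$. By (5), $Ee^{v^\top\zeta}\le e^{\tau\|v\|^2/2}$ for all $v$. Define

$$W=\max_{V\in\mathcal V}\ \sup_{b\in V}\{\zeta^\top(b-w)-A\|b-w\|^2-N\tau\,\mathrm{pen}(V)\}.$$

We first show that $EW\le0$. Let $P_V$ be the projection on $V$, and put $v_V=P_Vw-w$. The supremum over $V$ equals

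$$\|P_V\zeta\|^2/(4A)+\zeta^\top v_V-A\|v_V\|^2-N\tau\,\mathrm{pen}(V).$$

Integrating the moment generating function bound over $v\sim N(0,P_V/(2\tau))$ gives $E\exp\{\|P_V\zeta\|^2/(4\tau)\}\le2^{\dim V/2}$. The same bound gives $E\exp\{(A/\tau)(\zeta^\top v_V-A\|v_V\|^2)\}\le1$. Since $N\tau=2\tau/A$, the Cauchy–Schwarz inequality and (2) yield

$$E\exp\{W/(N\tau)\}\le\sum_V2^{\dim V/4}e^{-\mathrm{pen}(V)}\le1.$$

Jensen's inequality gives $EW\le0$.

Now put $z_l=b_l-w$ and $z^*=b^*-w$. Completing the square in Step 3 shows that $b_l$ and its model maximize

$$(\eta H-x_{l-1})^\top(b-w)-2A\|b-w\|^2-N\tau\,\mathrm{pen}(V)$$

over $V\in\mathcal V$ and $b\in V$. Compare with $(V^*,b^*)$, and bound $\zeta^\top z_l$ using $W$. This gives

$$(x_{l-1}-\eta\bar H)^\top(z_l-z^*)\le\Gamma-A\|z_l\|^2, \tag{9}$$

where $\Gamma=2A\|z^*\|^2+N\tau\,\mathrm{pen}(V^*)+W-\zeta^\top z^*$.

Let $\Phi(x)=\|x-\eta\bar H\|^2/2$. For every $x$,

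$$(x-\eta\bar H)^\top(z^*-x)=\Phi(z^*)-\Phi(x)-\tfrac12\|x-z^*\|^2.$$

Expand $\Phi(x_l)$, and use this identity, (9) and $\Phi\ge0$:

$$\Phi(x_l)-\Phi(x_{l-1})\le\frac1N\Big\{\Gamma+\Phi(z^*)-\tfrac12\|x_{l-1}-z^*\|^2-A\|z_l\|^2\Big\}+\frac{\|z_l\|^2+\|x_{l-1}\|^2}{N^2}. \tag{10}$$

Convexity gives $\|x_l\|^2\le(1-1/N)\|x_{l-1}\|^2+\|z_l\|^2/N$. Summing and using $x_0=0$ shows that $\sum_l\|x_{l-1}\|^2\le\sum_l\|z_l\|^2$. Because $A=2/N$, the last term of (10) is absorbed by the term $-A\|z_l\|^2/N$ after summation over $l$. Hence

$$\frac1N\sum_{l=1}^N\|x_{l-1}-z^*\|^2\le2\Phi(z^*)+2\Phi(0)+2\Gamma.$$

The left side is at least $\|w^+-b^*\|^2$, by convexity and because $b^*$ lies in the unit ball. Take expectations, using $E\zeta=0$ and $EW\le0$. ∎

To prove the theorem, fix $V^*$ and put $b^*=P_{V^*}\beta$ and $d=\|b^*-\beta\|$. Choose

$$\eta=\kappa/(3c_*),\qquad N=\lceil32/(\eta\kappa)\rceil,\qquad\alpha=\eta\kappa/8.$$

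We have $2\eta|\bar H^\top(b^*-\beta)|\le\eta^2\|\bar H\|^2+d^2$. By (6), the two terms involving $\bar H$ in Lemma 3 therefore sum to at most $-\eta\kappa\delta^2+d^2+O(1/m)$. Also, $\delta^2\ge\|w-b^*\|^2/2-d^2$. Each round uses fresh subjects, so the iterates satisfy

$$E\|w_t-b^*\|^2\le(1-2\alpha)E\|w_{t-1}-b^*\|^2+O\Big\{d^2+\frac{\mathrm{pen}(V^*)+1}{m_t}\Big\}.$$

The schedule gives $(1-\alpha)^R<4/(\alpha n)$ and $1/m_t\le4(1-\alpha)^{t-R}/(\alpha n)$. Since $1-2\alpha\le(1-\alpha)^2$, iterating the recursion yields

$$E\|w_R-b^*\|^2\lesssim d^2+\{\mathrm{pen}(V^*)+1\}/n.$$

Finally, $\|\widehat\beta-\beta\|\le2\|w_R-\beta\|$. The operation count follows from $R=O(\log n)$ and $N=O(1)$. ∎

### S3 Proof of Theorem 2(a)

**Lemma 4.** *The ordinal dictionary satisfies (2), and its denoiser can be computed in $O(Kp^2)$ operations.*

*Proof.* A cell contributes at most $1+|S_I|$ to the dimension. Summed over $S_I$, its factor in (2) is at most $\sum_{j\ge0}e^{-2-j}<1/4$. The total weight of all partitions of an interval is then at most $1/2$, by induction, since $1/4+(1/2)^2=1/2$. As $\sum_he^{-h-1}<1$ and $\sum_ke^{-\pi_k}=1$, (2) follows.

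Given a cell $I$ and the size of $S_I$, an optimal set $I\setminus S_I$ consists of the entries of $y$ nearest to the fitted constant. These are consecutive after sorting $(y_j)_{j\in I}$. Cumulative sums thus give the best single-cell cost in $O(|I|^2)$ operations. The best cost of an interval is the smaller of this cost and the sum of the best costs of its halves, as in dyadic CART (Donoho, 1997). This takes $O(p^2)$ operations per order. It remains to minimize over $h$ and $k$. ∎

An interval obtained from $\{1,\dots,p\}$ by $i$ halvings has length within a factor $2$ of $p2^{-i}$. At most four blocks have the same depth $i$, and adjacent blocks differ in depth by at most one. This gives two facts.

**(B1)** Adjacent blocks have lengths within a factor $8$. Hence a block of length $q$, other than $\{1\}$ and $\{p\}$, has at least $q/8$ positions on each side. Every position $j$ in any block of length $q$ satisfies $\min(j,p+1-j)\ge q/8$.

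**(B2)** For each $x$, only $O(1)$ blocks have length in $[x,2x]$.

An *inversion* of a vector $b$ is a pair of positions $i<j$ with $b_i<b_j$. In order $k$, the vector $\beta$ has at most $D(\beta,a^{(k)})$ inversions. Let $b^\downarrow$ be the nonincreasing rearrangement of $b$. The next lemma shows that few inversions force $b-b^\downarrow$ into a weak $\ell_{1/2}$ ball on each block.

**Lemma 5.** *If $\|b\|\le1$ and $b$ has at most $D$ inversions, then for every block $B$ of length $q$ and every $t>0$,*

$$F_B(t):=\#\{j\in B:|b_j-b_j^\downarrow|>t\}\lesssim\sqrt D\,(qt^2)^{-1/4}.$$

*Proof.* By (B1) and monotonicity, $|b_j^\downarrow|\le3q^{-1/2}$ on $B$. We bound the size of $U=\{j\in B:b_j-b_j^\downarrow>t\}$. The opposite sign follows by reversing the order and negating $b$.

Suppose that $t\le8q^{-1/2}$. For $z\in t\mathbb Z$, let $U_z=\{j\in U:z-t<b_j^\downarrow\le z\}$ and $i_z=\#\{i:b_i>z\}$. Every $j\in U_z$ has $b_j>z$ and $j>i_z$. Hence at least $|U_z|$ positions $i\le i_z$ have $b_i\le z$. Each of them forms an inversion with each member of $U_z$. The sets $U_z$ are disjoint, so these inversions are distinct and

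$$\sum_z|U_z|^2\le D.$$

At most $6q^{-1/2}/t+2\le22q^{-1/2}/t$ of the sets are nonempty. The Cauchy–Schwarz inequality gives the claim.

Suppose that $t>8q^{-1/2}$. Every $j\in U$ has $b_j>t/2$, and at most $4/t^2<q/16$ entries of $b$ exceed $t/2$. If $U$ is nonempty, then $q>16$, so at least $q/8$ positions precede $B$. Each $j\in U$ is thus the right endpoint of at least $q/16$ inversions. Therefore

$$|U|\le\min(16D/q,\ 4/t^2)\le8\sqrt D\,(qt^2)^{-1/2}.$$

This suffices because $qt^2>1$. ∎

**Lemma 6.** *If $\|b\|\le1$, $\|b\|_0\le s$ and $b$ has at most $D$ inversions in order $k$, then some model $V$ of that order satisfies*

$$\mathrm{dist}^2(b,V)+\{\mathrm{pen}(V)-\pi_k\}/n\lesssim\psi(n,s,D).$$

*Proof.* We give a model for each entry of the minimum defining $\psi$. Taking $h=0$ gives the entry $1$.

For a nonzero position $j$, let $D_j$ count its inversions with zero entries. Then $\sum_jD_j\le D$. If $b_j>0$, at least $j-s$ zeros precede $j$. If $b_j<0$, at least $p+1-j-s$ zeros follow it. By (B1), its block has length at most $8(s+D_j)$.

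For the other two models, take the smallest $h$ with $2^h\ge\min\{p,8(s+D)\}$. Both $b$ and $b^\downarrow$ then vanish on the inactive blocks. Both $h+1$ and the number of active blocks are $O\{\log(e+s+D)\}$.

**The sparse model.** Make each active block $B$ a single cell, and free its $s_B$ nonzero positions. This model contains $b$. With $\bar q=s+D/s$, we have $\sum_Bs_B|B|\le8s\bar q$.

The binomial theorem gives $\log\binom qx\le x\log(1/t)+qt$ for $t>0$. Apply this with $t=(s/\bar q)e^{-|B|/\bar q}$ and use (B2):

$$\sum_B\log\binom{|B|}{s_B}\le s\log\frac{\bar q}s+8s+s\sum_B\frac{|B|}{\bar q}e^{-|B|/\bar q}\lesssim s\log(e+D/s^2).$$

Since $\log(e+s+D)\lesssim s\log(e+D/s^2)$, this gives the second entry.

**The monotone model.** Put $L=\log(e+s^3/n)$ and $J=n^{1/5}D^{2/5}$. The third entry equals $(n^{1/3}L^{2/3}+J)/n$. We may assume $L\le n$, since otherwise it exceeds one. Then

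$$\log(e+s+D)\lesssim L+\log(en)+\log(1+D)\lesssim n^{1/3}L^{2/3}+J. \tag{11}$$

Let $v_I$ be the difference between the largest and smallest values of $b^\downarrow$ on $I$. Following Birman and Solomjak (1967), start from the active blocks and halve a cell whenever $|I|v_I^2>1/n$.

At depth $i$ inside a block $B$ of length $q$, the differences $v_I$ sum to at most $v_B$, and each interval has length at most $2q2^{-i}$. The number of halvings in $B$ is therefore at most

$$\sum_{i\ge0}\min\{2^i,\ v_B(2nq)^{1/2}2^{-i/2}\}\lesssim(nqv_B^2)^{1/3}.$$

If $B$ has preceding block $B'$ and following block $B''$, then monotonicity and (B1) give

$$qv_B^2\le2q\{(b^\downarrow_{\min B})_+^2+(b^\downarrow_{\max B})_-^2\}\le16\big(\|b^\downarrow_{B'}\|^2+\|b^\downarrow_{B''}\|^2\big).$$

The two end blocks have $v_B=0$. Thus $\sum_B|B|v_B^2\le32$.

Blocks of length at most $n^{1/3}$ contain $O(n^{1/3})$ positions in total, and hence $O(n^{1/3})$ halvings. Blocks longer than $8s$ have $v_B=0$. Only $O(L)$ blocks remain, and Hölder's inequality bounds their total number of halvings by $O(n^{1/3}L^{2/3})$. By (11), the number $Q$ of cells is $O(n^{1/3}L^{2/3}+J)$.

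Free the positions in $S=\{j:|b_j-b_j^\downarrow|>n^{-1/2}\}$, and let $s_B=|S\cap B|$. Approximate $b$ by itself on $S$, and by one value of $b^\downarrow$ on the rest of each cell. The product of the binomial coefficients over the cells of $B$ is at most $\binom{|B|}{s_B}$. Hence

$$n\,\mathrm{dist}^2(b,V)+\mathrm{pen}(V)-\pi_k\lesssim h+1+Q+\sum_B\Omega_B,$$

where

$$\Omega_B=n\sum_{j\in B\setminus S}(b_j-b_j^\downarrow)^2+s_B+\log\binom{|B|}{s_B}.$$

It remains to show that $\sum_B\Omega_B\lesssim J$. If $D=0$, every term is zero. Otherwise, the bound $\Omega_B\le2|B|$ shows that blocks shorter than $J$ contribute $O(J)$.

For a block of length $q\ge J$, Lemma 5 bounds the sum of the first two terms of $\Omega_B$ by

$$n\int_0^{n^{-1/2}}2tF_B(t)\,dt\lesssim\sqrt D\,(n/q)^{1/4}=J(J/q)^{1/4}.$$

Since $\log\binom qx\le x\log(eq/x)\le10x^{9/10}q^{1/10}$, it follows that $\Omega_B\lesssim J(J/q)^{1/8}$. By (B2), these bounds sum to $O(J)$. ∎

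Apply Theorem 1 and Lemma 6 with $b=\beta$ and the order of the best source. Since $\psi\ge1/n$, the risk is $O\{\psi(n,s,D)+(\log K)/n\}$. In order $0$ there are at most $sp$ inversions, which gives $O\{s\log(ep/s)/n\}$. The risk is also at most $4$.

If $D(\beta,-a^{(k)})\le D$, use $b=-\beta$ and the fact that the models are linear subspaces. Lemma 4 gives the operation count. ∎

### S4 Proof of Theorem 2(b)

In the stated Gaussian model, the Kullback–Leibler divergence between the samples under $\beta$ and $\beta'$ is $n\|\beta-\beta'\|^2/2$. We use a standard product testing argument.

**Lemma 7.** *Take $d$ disjoint groups of coordinates in $\mathbb R^{p-1}$. On each group, take $\ell\ge2$ patterns at mutual distance exactly $\delta$, where $n\delta^2\le(\log\ell)/8$. Let $z_\omega$ range over the $\ell^d$ combinations of patterns, with zeros outside the groups, and suppose that $\|z_\omega\|^2\le1/2$. Put*

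$$\beta_\omega=\big(z_\omega,\,-(1-\|z_\omega\|^2)^{1/2}\big).$$

*Then every estimator has maximum risk at least $d\delta^2/20$ on this family.*

*Proof.* The last coordinate is a 1-Lipschitz function of $z$ on $\{\|z\|^2\le1/2\}$. Changing one pattern therefore gives divergence at most $n\delta^2\le(\log\ell)/8$.

Choose the patterns independently and uniformly. Even if all the other patterns are revealed, any test for a given pattern errs with probability at least $1/5$. This follows from Pinsker's inequality for $\ell=2$ and from Fano's inequality for $\ell\ge3$. Decode each pattern as the one nearest to the estimator. An error implies squared loss at least $\delta^2/4$ on that group. Sum over the groups. ∎

First fix all sources at one vector with distinct entries, which we may take to be decreasing. Then $D(\beta,a)$ is the number of inversions of $\beta$. In the three families below, $z_\omega\ge0$, and the groups are placed consecutively from position $1$. The last coordinate creates no inversion.

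**(i) Monotone staircases.** Let $J,m\ge1$ be integers with $Jm^3\le n$ and $m(4^J-1)/3\le s-1$. Put $\delta^2=1/(16n)$. For $l=0,\dots,J-1$ in turn, and $i=1,\dots,m$, take a group of length $4^l$ with constant value

$$\delta2^{-l}(2m-i+\omega_{li}),\qquad\omega_{li}\in\{0,1\}.$$

These vectors are nonincreasing, $\beta_\omega$ is $s$-sparse, and $\|z_\omega\|^2\le4Jm^3\delta^2\le1/4$. Lemma 7 gives risk $\gtrsim Jm/n$.

If $s\le16n^{1/3}$, take $J=1$ and $m=\min(s-1,\lfloor n^{1/3}\rfloor)$. Otherwise take $J=\min\{n,\lfloor\log_4(s/n^{1/3})\rfloor\}$ and $m=\lfloor(n/J)^{1/3}\rfloor$. Both choices are admissible and give risk $\gtrsim d_1/n$, where

$$d_1=\min\{n,\ s,\ n^{1/3}\log^{2/3}(e+s^3/n)\}.$$

**(ii) Scrambled staircases.** Let $d_2=\min\{n,s,n^{1/5}D^{2/5}\}$. We show that the risk is $\gtrsim d_2/n$. If $d_2\le4n^{1/3}$, then $d_2\le4d_1$ and (i) suffices.

Otherwise put $m=\lfloor(n/d_2)^{1/2}\rfloor$ and $q=\lfloor d_2^{3/2}/(2n^{1/2})\rfloor$. Then

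$$d_2/8\le mq\le s-1,\qquad m^3q\le n,\qquad mq^2\le D.$$

Take $m$ runs of length $q$. Give position $j$ in run $i$ the value $\delta(m-i+\omega_j)$, where $\omega_j\in\{0,1\}$ and $\delta^2=1/(16n)$. Inversions occur only within runs, so there are at most $D$. Also $\|z_\omega\|^2\le1/16$. Apply Lemma 7 with $mq$ singleton groups.

**(iii) Spikes.** Let $d\ge1$, $\ell\ge2$ and $d\ell\le p-1$. In each of $d$ groups of length $\ell$, put one entry $\delta/\sqrt2$ at any position, where $\delta^2=\min\{(\log\ell)/(8n),1/d\}$. Lemma 7 gives

$$\text{risk}\gtrsim\min\{1,\ d(\log\ell)/n\}. \tag{12}$$

The vectors $\beta_\omega$ are $(d+1)$-sparse and have at most $d^2\ell$ inversions.

If $D\ge2s^2$, use (iii) with $d=s-1$ and $\ell=\lfloor D/s^2\rfloor$. This is admissible because $D\le sp$, and (12) is then $\gtrsim\psi(n,s,D)$. If $D<2s^2$, then $n\psi\lesssim d_1+d_2$, so (i) and (ii) give the same conclusion. This settles $K=1$. It also settles $p=2$, where $\Psi\lesssim1/n\le\psi$.

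For $K\ge2$ and $p\ge3$, also use (iii) with

$$d=\min\{\lfloor\log_2K\rfloor,\ s-1,\ \lfloor(p-1)/2\rfloor\},\qquad\ell=\big\lfloor\min\{K^{1/d},(p-1)/d\}\big\rfloor\ge2.$$

The family has at most $K$ members. List all of them as the source vectors, with repetitions if needed. Every member then has a source with no discordant pair.

Either $d\asymp\log K$, or $d\asymp s$ and $(p-1)/d\ge\max(2,p/s)$. In both cases, $d\log\ell\gtrsim\min\{\log K,s\log(ep/s)\}$. Combining (12) with the lower bound of order $\psi$ proves the result. ∎

### S5 Proof of Theorem 3

**Upper bound.** Write $a=a^{(k)}$. Theorem 1 and Lemma 6, applied to the source in order $0$, give

$$E\|a-\beta^{(k)}\|^2\lesssim s\log(ep/s)/n_k.$$

Condition on all the sources. Let $\tilde a$ keep the $s$ entries of $a$ of largest magnitude and set the others to zero. Among equal positive entries keep the earliest in order $k$, and among equal negative entries keep the latest. Then $\tilde a$ is nonincreasing in that order. It is a best $s$-sparse approximation to $a$, so $\|\tilde a-\beta^{(k)}\|\le2\|a-\beta^{(k)}\|$.

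Put $b_j=\phi(\tilde a_j)$. One of $\pm b/\Lambda$ satisfies the hypotheses of Lemma 6 with $D=0$. Let $V$ be the resulting model.

If $r\ge1$, enlarge $V$ to a model $V'$ by activating all blocks and freeing the exceptional coordinates. Since $\binom q{x+y}\le\binom qx\binom qy$ and $\log p\le r\log(ep/r)$, the penalty increases by $O\{r\log(ep/r)\}$. If $r=0$, put $V'=V$. In either case,

$$\mathrm{dist}(\beta,V')\le2\Lambda\|a-\beta^{(k)}\|+\mathrm{dist}(b,V).$$

Apply Theorem 1 and average over the sources to obtain (4).

**Lower bound.** Use the Gaussian model in both samples. It suffices to obtain each of the three terms, capped at one, separately.

For $\psi(n,s,0)$, use family (i). Fix the source coefficients at the vector obtained by setting every $\omega_{li}=1/2$. List its distinct values in order, including zero. Between consecutive values, the corresponding target increment is nonnegative and at most twice the source increment:

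- Within level $l$, the source increment is $\delta2^{-l}$ and the target increment is at most $2\delta2^{-l}$.
- Between levels $l$ and $l+1$, they are $\frac34\delta2^{-l}$ and at most $\frac32\delta2^{-l}$.
- On the two sides of zero, the ratios are at most $4/3$ and $\sqrt2$.

Linear interpolation therefore gives a monotone 2-Lipschitz $\phi$ with $\phi(0)=0$. The source data carry no information about $\omega$, so the risk is $\gtrsim d_1/n=\psi(n,s,0)$. If $p=2$, this term dominates the others, so assume $p\ge3$.

For the source term, take $\beta^{(1)}=\beta$ and let $\phi$ be the identity. The two samples form one sample of size at most $2n_1$. Family (iii), with $d=\min\{s-1,\lfloor(p-1)/2\rfloor\}$ and $\ell=\lfloor(p-1)/d\rfloor$, gives risk $\gtrsim\min\{1,s\log(ep/s)/n_1\}$.

For $r\ge1$, fix $\beta^{(1)}=(0,\dots,0,-1)$ and use (iii) with $d=\min\{r,\lfloor(p-1)/2\rfloor\}$ and $\ell=\lfloor(p-1)/d\rfloor$. The relation holds with $\phi(x)=x(1-d\delta^2/2)^{1/2}$, apart from the $d\le r$ spikes. This gives risk $\gtrsim\min\{1,r\log(ep/r)/n\}$. ∎
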